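# Reconstructing All Low-Resistance Subtrees of an Arbitrary Phylogeny

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of an evolutionary tree can be recovered from short sequences when nothing is assumed about its edge lengths or depth. The *resistance* of a set of taxa measures how hard it is to estimate ancestral states in the subtree that they span. For any known reversible substitution model, we give a polynomial-time method that uses $(R/\varepsilon)^{O(1)}\log^2 n$ sites and returns a single tree. With high probability, this tree correctly resolves every quartet of inner length at least $\varepsilon$ inside every set of taxa of resistance at most $R$. The method is not told these sets. Conversely, in the Cavender–Farris model, reconstructing a set of five or more taxa of resistance $R$ from their own sequences requires $\Omega(R)$ sites, in a local minimax sense. As an application we locate the phase transition for Yule trees in that model. If the speciation rate is at least four times the substitution rate, polylogarithmically many sites resolve almost all quartets. If it is smaller, polynomially many are needed to do better than guessing.

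**Key Words.** Phylogenetic reconstruction, Sequence length, Effective resistance, Yule trees.

## 1. Introduction

Atteson [A] proved that neighbor joining returns the true tree whenever every distance error is less than half the shortest edge. He deduced a bound on the sequence length which is exponential in the diameter of the tree. Since real trees contain edges that are too short to resolve, he also studied the recovery of individual long edges. His conjecture on that question was proved in [MLP]. Both parts of his paper point to one problem: given an arbitrary tree and a limited amount of data, which parts of the tree can be found?

Later work has followed two lines. The first discards long distances, which replaces the diameter by the depth [ESSW]. It can tolerate arbitrarily short edges [GMS], and it can return a forest when the tree is too deep [DMR2]. However, the cost of reaching an edge remains exponential in its depth.

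The second line estimates ancestral sequences, and it needs only $O(\log n)$ sites at any depth [M2], [DMR1], [MHR], [R], [RS]. Its guarantees of recovery require every edge to be bounded away from zero and to be shorter than the Kesten–Stigum threshold. The method of [MHR] returns a correct forest when these conditions fail, but it stops at edges which are too short or too long.

Neither line gives a subpolynomial bound for the deep structure of a Yule tree, the standard random phylogeny. Such a tree has logarithmic depth, and it has both very short and very long edges.

Here we prove a guarantee which makes no assumption on the lengths. It applies simultaneously to every set of taxa whose subtree transmits enough information about ancestral states, whatever the other taxa may be. For two states we show that this condition is necessary up to a polynomial, if the set is to be reconstructed from its own sequences. We then determine the threshold for Yule trees. To our knowledge, the result on subsets and the polylogarithmic bound for Yule trees are the first of their kind.

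Several ingredients are borrowed. Linear estimates of ancestral states and their connection with resistance come from [EKPS]. Roch [R] showed how to use such estimates through pairwise statistics. Locating points by projection onto a reference path appears in [DMR2]. The new step is to keep a redundant collection of estimators attached to points of the unknown tree, and to make no topological decision until the end.

Section 2 contains definitions and Section 3 states the results. Section 4 describes the method and Section 5 analyzes it. Sections 6 and 7 treat the lower bound and Yule trees.

## 2. Some Notation

DEFINITION 1. Let $T$ be a binary tree with positive edge lengths and leaf set $L$, where $|L|=n\ge4$. We regard edges as intervals, so a *point* of $T$ may lie inside an edge. We write $[x,y]$ for the path between two points and $d(x,y)$ for its length. For $S\subseteq L$, the subtree $T_S$ is the union of the paths between members of $S$. A *branch* with *root* $x$ is a component of $T-\{x\}$.

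A tree *displays* the quartet $ij|i'j'$ if some edge separates $i,j$ from $i',j'$. The *inner length* of a quartet displayed by $T$ is the distance between $[i,j]$ and $[i',j']$.

The common part of $[x,y]$ and $[x,z]$ has length
$$(y|z)_x=\tfrac12\big(d(x,y)+d(x,z)-d(y,z)\big).$$
We often use the following property of trees:
$$(y|z)_x\ge\min\{(y|v)_x,(v|z)_x\},\quad\text{with equality if }(y|v)_x\ne(v|z)_x. \tag{1}$$

DEFINITION 2. Sites evolve independently along $T$ according to one stationary, irreducible, reversible Markov chain on a finite alphabet. Lengths are scaled so that the spectral gap of the chain is 1. Let $\psi$ be a right eigenvector for the eigenvalue $-1$, with stationary mean 0 and variance 1. We assume that $\psi$ is known, and put $F=\max\psi^2$. Let $\sigma_x$ be the value of $\psi$ on the state at $x$. Given the state at $x$, the mean of $\sigma_y$ is $e^{-d(x,y)}\sigma_x$. Hence $\mathbb E\,\sigma_x\sigma_y=e^{-d(x,y)}$.

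The *Cavender–Farris model* is the symmetric two-state case. There $\sigma_x=\pm1$, $F=1$, and $d$ is twice the expected number of substitutions.

DEFINITION 3. Let $|S|\ge2$. An *$S$-branch* is a branch $B$ which contains a leaf of $S$ and whose root $x$ lies in $T_S$. Its *resistance* is
$$r_S(B)=\min_\mu\sum_{i,j}\mu_i\mu_j\,e^{2(i|j)_x}, \tag{2}$$
where $\mu$ ranges over probability vectors on $S\cap B$. We call the sum the *energy* of $\mu$. The resistance $r(S)$ is the maximum of $r_S(B)$ over all $S$-branches. It depends only on $T_S$.

The energy is the second moment of $\sum_i\mu_ie^{d(x,i)}\sigma_i$, which is an unbiased estimate of $\sigma_x$. The quantity $r_S(B)-1$ is the effective resistance used in [EKPS].

## 3. Discussion

**3.1. *Finding Subtrees.*** Our main result is the following.

THEOREM 1. *There are an absolute constant $C$ and a method with parameters $R\ge1$ and $\varepsilon,\beta\in(0,1]$ such that the following holds for every $T$. Suppose the method is given*
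$$k\ \ge\ C\,F\,\frac{R^{42}}{\varepsilon^{2}}\,\ln n\,\ln\frac{nR}{\varepsilon\beta} \tag{3}$$
*sites. Then, with probability at least $1-\beta$, its output tree displays every quartet of $T$ which has inner length at least $\varepsilon$ and lies in some $S\subseteq L$ with $r(S)\le R$. The number of arithmetic operations is polynomial in $n$ and $k$.*

PROOF. See Section 5. □

Thus, for every such $S$ at once, the restriction of the output to $S$ contains the split of every edge of $T_S$ of length at least $\varepsilon$. Here and below, vertices of degree two are suppressed when we speak of edges of $T_S$. The theorem also covers quartets whose inner path consists entirely of very short edges.

To compare with earlier bounds, take $S=L$. Concentrating $\mu$ on a nearest leaf shows that $r(L)$ is at most exponential in the depth. In particular it is at most $e^{2\max d}$, the factor in Atteson's bound.

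It can be far smaller. Suppose that all edges have length at most $g$, and put $g^*=\frac12\ln2$, the Kesten–Stigum threshold. Divide the mass equally at each vertex of a branch. The leaves beyond $\log_2 2n$ branchings carry at most half of the mass, and discarding them gives
$$r(L)\le4e^{2g}\sum_{0\le t\le\log_22n}e^{2(g-g^*)t}.$$
For fixed $g$, this is bounded if $g<g^*$, is $O(\log n)$ if $g=g^*$, and is $O(n^{g/g^*-1})$ if $g>g^*$.

The theorem has limitations. The exponent 42 and the constant $C$ are too large for practical use. Where the $O(\log n)$ bounds cited above apply, (3) is weaker by a logarithm. The method also does not indicate which of its edges are covered by the guarantee.

**3.2. *The Need for Low Resistance.*** For two states, resistance is the right parameter up to a polynomial, for each individual set of taxa.

THEOREM 2. *Consider the Cavender–Farris model. Let $|S|\ge5$ and $r(S)=R$, and let $f$ be the length of the shortest edge of $T_S$. For every internal edge $e$ of $T_S$, with at most one exception, there is a binary tree $T'$ on $S$ such that:*

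1. *$T'$ does not contain the split of $e$.*
2. *$T'$ has resistance at most $4R^3$, and its edges have length at least $f/2$.*
3. *For $k\le R/20$, the laws of $k$ sites on $T_S$ and on $T'$ are at total variation distance less than $1/3$.*

PROOF. See Section 6. □

Suppose that an expert selects a set $S$ as in the theorem and applies any method to $k_0$ sites of those taxa. If that method succeeds with probability at least $2/3$ on all trees satisfying item 2, then $k_0>r(S)/20$. Theorem 1 therefore recovers $T_S$ from a number of sites polynomial in $k_0$, $1/f$ and $\log n$, without being told the selection. When $S\ne L$, Theorem 2 does not exclude that the other taxa help to resolve $S$.

**3.3. *Random Trees.*** A *Yule tree* starts from one lineage, and each lineage splits in two at rate 1 until time $t$. We label the $n$ leaves uniformly at random and forget the root. Since $ne^{-t}$ converges to an exponential random variable, $\ln n-t$ is bounded in probability. The length of a lineage is its duration multiplied by its *rate*.

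THEOREM 3. *Let $T$ be a Yule tree and let $t\to\infty$.*

1. *Fix a model as in Definition 2 and a number $\alpha_0>0$. Let the lineages have arbitrary rates in $[\alpha_0,\frac12]$. With suitable parameters, the method of Theorem 1 uses $t^{O(1)}$ sites and, with probability tending to 1, has the following property. There is a set of $(1-o(1))n$ taxa in which every quartet of inner length at least $1/t$ is resolved correctly. Moreover, a fraction $1-o(1)$ of all quartets is resolved correctly.*
2. *In the Cavender–Farris model, let all lineages have the same fixed rate $\alpha>\frac12$. If $k=o(e^{(2\alpha-1)t})$, then for every method the expected fraction of correctly resolved quartets is at most $\frac13+o(1)$.*

PROOF. See Section 7. □

For two states, $\alpha=\frac12$ means that speciation is four times as fast as substitution. This is the known threshold for estimating the root state when the Yule tree is *given* [GS], [MS]. Part 1 includes the critical value and needs no molecular clock. Part 2 adapts the argument of [M1].

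## 4. The Method

**4.1. *Probes.*** We use the following parameters:
$$s_0=\ln(20R^{3/2}),\qquad \ell=s_0+1,\qquad \Lambda=4\ell+1,\qquad V=3Re^{4\ell},$$
$$h=1/\lceil300R^2/\varepsilon\rceil,\qquad\gamma=h/20,\qquad\eta=\gamma/25,\qquad\omega=\eta e^{-2\Lambda}.$$
The symbol $e^{\pm z}$ denotes a number in $[e^{-z},e^z]$.

For nonnegative vectors $a,b$ indexed by $L$, put $Y_a=\sum_ia_i\sigma_i$ and
$$\langle a,b\rangle=\mathbb E\,Y_aY_b=\sum_{i,j}a_ib_je^{-d(i,j)},\qquad\varphi_a(x)=\sum_ia_ie^{-d(x,i)}.$$
The associated norm $\|a\|$ is increasing in each coordinate. The triangle inequality gives
$$\langle a,b\rangle\ge\varphi_a(x)\,\varphi_b(y)\,e^{-d(x,y)}, \tag{4}$$
with equality if every path from the support of $a$ to the support of $b$ passes through $x$ and then $y$. Also,
$$\varphi_a(w)=e^{-d(p,w)}\sum_ia_ie^{-d(p,i)+2(i|w)_p}. \tag{5}$$

DEFINITION 4. The *leaf probe* of $i$ has a single *side*, the unit vector at $i$. It is *valid* and has *anchor* $i$. Every other *probe* consists of two nonnegative vectors $a,b$, its sides. It is valid with anchor $p\in T$ if:

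- (V1) The supports of $a$ and $b$ lie in different branches at $p$, and $(i|j)_p\ge\gamma$ whenever $i,j$ lie in the same support.
- (V2) $\varphi_a(p)$ and $\varphi_b(p)$ are $e^{\pm\eta}$.
- (V3) $\|a\|^2,\|b\|^2\le2V$.

A side *faces away* from a point $w$ if the anchor lies on $[w,i]$ for every $i$ in its support.

Every valid probe has a side facing away from any given point. Anchors are used only in the analysis.

The method maintains a *pool* of probes. From a block of sites it computes symmetric estimates $[a,b]$ of $\langle a,b\rangle$ for all sides in the pool, as described in Section 5.4. The block is *accurate* if every error is at most $\omega$. For a side $a$ and probes $P,W$, put
$$\Delta(a,W)=-\ln\min_{b\in W}[a,b],\qquad\Delta(P,W)=\max_{a\in P}\Delta(a,W),$$
with the value $\infty$ if the minimum is not positive.

**4.2. *Averaging.*** Let $U,W$ be probes with $\Delta(U,W)\le\Lambda$, and let $s\ge0$. We want an estimator for the point at distance $s$ from $W$ toward $U$, using only taxa on the side of $U$. Call a side $c$ of a pool probe $P$ *eligible* if:

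- (E1) $\Delta(P,U)\le\Lambda$ and $\Delta(P,W)\le\Lambda$.
- (E2) $\Delta(P,W)+\Delta(U,W)-\Delta(P,U)\ge2(s+3\gamma)$.
- (E3) $\Delta(c,W)\ge\Delta(P,W)-6\eta$.

Rescale each eligible side to $\tilde c=e^{\Delta(P,W)-s}c$, and extend the estimates bilinearly to formal combinations of sides. Put $Z=2Ve^{2\Lambda}$ and $m=\lceil(2Z/\eta)^2\rceil$.

Choose $m$ rescaled sides one at a time, with repetition allowed. Each choice minimizes the estimated inner product with the sum of the earlier choices. Let $A(U,W,s)$ be their average. It is undefined if no side is eligible.

**4.3. *The Steps.*** The pool starts with the leaf probes. The method performs $\lceil\log_2n\rceil+1$ *rounds*, each as follows.

1. Compute the estimates from a fresh block of sites.
2. Choose a maximal subset $\mathcal N$ of the pool whose distinct members have $\Delta\ge\gamma/2$. If $|\mathcal N|>N_0=2n(2+4(\Lambda+1)/\gamma)$, abort.
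3. For all distinct $U,W\in\mathcal N$ with $\Delta(U,W)\le\Lambda$, and every multiple $s$ of $\gamma$ in $[0,\Delta(U,W)]$, form
$$a=A(U,W,s),\qquad b=A(W,U,\Delta(U,W)-s).$$
If both are defined and $[a,b]>0$, divide both by $\sqrt{[a,b]}$. Accept the resulting probe if both estimated squared norms are at most $V$.
4. Add the accepted probes to the pool.

It then uses one more block to form a graph $G$ on the pool, joining $P$ and $W$ when $\Delta(P,W)\le7h/2$. It picks a base probe in each component of $G$. The *level* of a probe is its graph distance from the base.

For each $\lambda\ge0$, take the components of the subgraph induced by the probes of level at least $\lambda$. The leaf probes in such a component form a *cluster*. Any two clusters are nested or disjoint. The output is any binary tree in which every nonempty proper cluster is one side of a split. This last step is a form of the layering construction in [CD].

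## 5. Performance of the Method

**5.1. *Validity of the Probes.*** Nothing in this subsection depends on resistance. In Lemmas 1–4 we assume that the pool is valid and the current block is accurate. The anchors of $P,U,W$ are denoted by $p,u,w$.

LEMMA 1. *If $\min\{\Delta(P,W),d(p,w)\}\le\Lambda+1$, then $|\Delta(P,W)-d(p,w)|\le3\eta$. If $d(p,w)\le\Lambda+1$, then every side $a$ of $P$ satisfies*
$$\Delta(a,W)\le d(p,w)-2\min_{i\in\operatorname{supp}a}(i|w)_p+3\eta. \tag{6}$$
*If, in addition, $p\ne w$ and $a$ faces away from $w$, then $\Delta(a,W)\ge d(p,w)-3\eta$.*

PROOF. By (4) and (V2), all sides $a\in P$ and $b\in W$ have $\langle a,b\rangle\ge e^{-2\eta-d(p,w)}$. If $p\ne w$, equality holds in (4) when $a$ faces away from $w$ and $b$ faces away from $p$. If $p=w$, it holds for two sides in different branches at $p$, or trivially when $p$ is a leaf. In these cases $\langle a,b\rangle=e^{\pm2\eta}e^{-d(p,w)}$.

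By (4) with $x=y=w$ and by (5),
$$\langle a,b\rangle\ge\varphi_a(w)\varphi_b(w)\ge\exp\Big(-2\eta-d(p,w)+2\min_i(i|w)_p\Big).$$
Finally, $\omega\le\frac12\eta e^{-\Lambda-2}$. So if two numbers differ by at most $\omega$ and one is at least $e^{-\Lambda-2}$, their logarithms differ by at most $\eta$. All three claims follow. □

LEMMA 2. *Let $c$ be eligible for $(U,W,s)$. Then $(i|u)_w\ge s+2\gamma$ for every $i$ in its support. If $q$ is the point of $[w,u]$ at distance $s$ from $w$, then $\varphi_{\tilde c}(q)=e^{\pm16\eta}$. Both statements also hold for $A(U,W,s)$ in place of $\tilde c$.*

PROOF. Let $c$ be a side of $P$, and put $z=\min_i(i|w)_p$, taken over its support. Condition (E3) and Lemma 1 give
$$d(p,w)-9\eta\le\Delta(c,W)\le d(p,w)-2z+3\eta.$$
Thus $z\le6\eta<\gamma$. By (V1) and (1), $(i|w)_p=z$ for *every* $i$ in the support. Hence
$$(i|p)_w=d(p,w)-z\ge(p|u)_w-6\eta.$$
By (E2), $(p|u)_w\ge s+3\gamma-5\eta$. Now (1) gives $(i|u)_w\ge s+3\gamma-11\eta\ge s+2\gamma$.

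In particular $q$ exists and lies on each $[w,i]$. By (5),
$$\varphi_{\tilde c}(q)=e^s\varphi_{\tilde c}(w)=\varphi_c(p)\,e^{\Delta(P,W)-d(p,w)+2z}=e^{\pm16\eta}.$$
Both conclusions pass to convex combinations. □

The next lemma is a version of greedy approximation in Hilbert space [J].

LEMMA 3. *Let $\rho$ be the least norm of a convex combination of the rescaled eligible sides. Then $\|A(U,W,s)\|^2\le\rho^2+5\eta$.*

PROOF. The rescaled sides have squared norm at most $Z$, and their inner products are estimated to within $\omega e^{2\Lambda}=\eta$. Let $v_t$ be the sum of the first $t$ choices. Some rescaled side has inner product at most $\rho\|v_t\|$ with $v_t$. The chosen one therefore has inner product at most $\rho\|v_t\|+2t\eta$. Hence
$$\|v_{t+1}\|^2\le\|v_t\|^2+2\rho\|v_t\|+4t\eta+Z\le(1+\tfrac1t)\|v_t\|^2+t(\rho^2+4\eta)+Z.$$
Dividing by $t+1$ and summing gives $\|v_m\|^2/m\le m(\rho^2+4\eta)+Z\sum_{t\le m}1/t$. The last sum is at most $2\sqrt m$, and $2Z/\sqrt m\le\eta$. □

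The error $16\eta$ of Lemma 2 does not accumulate over the rounds. The reason is that we may move the anchor slightly and then normalize afresh.

LEMMA 4. *Suppose that $a$ and $b$ are both defined in step 3, and let $q$ be as in Lemma 2. Then $[a,b]=e^{\pm37\eta}$. If the probe is accepted, it is valid with an anchor on $[u,w]$ within $18\eta$ of $q$, and the support of $a$ lies in the branch toward $u$.*

PROOF. The point $q'$ of $[u,w]$ at distance $\Delta(U,W)-s$ from $u$ is within $3\eta$ of $q$. Apply Lemma 2 to $a$ and to $b$. Every path between their supports traverses the interval of $[u,w]$ with center $q$ and radius $2\gamma-3\eta$. Moreover $\varphi_a(q)=e^{\pm16\eta}$ and $\varphi_b(q)=e^{\pm19\eta}$.

Moving a distance $z$ toward $u$ in this interval multiplies $\varphi_a$ by $e^z$ and $\varphi_b$ by $e^{-z}$. So there is a point $p$ within $18\eta$ of $q$ at which $\varphi_a(p)=\varphi_b(p)$. Since $2\gamma-21\eta\ge\gamma$, condition (V1) holds at $p$.

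By (4), $\langle a,b\rangle=\varphi_a(p)^2=e^{\pm35\eta}$. Its estimate is within $\eta$ of it, so $[a,b]=e^{\pm2\eta}\varphi_a(p)^2$. Division by $\sqrt{[a,b]}$ gives (V2). The normalized squared norms are estimated to within $2\eta$, so acceptance implies (V3). □

LEMMA 5. *As long as the blocks are accurate, the pool is valid and the method does not abort. In each round, every anchor is within $\gamma$ of the anchor of a member of $\mathcal N$.*

PROOF. Validity follows from Lemma 4 by induction. By Lemma 1 and the choice of $\mathcal N$, its anchors are at least $\gamma/4$ apart, and every anchor is within $\gamma$ of one of them.

The first anchor created inside an edge lies on a path $[u,w]$ which contains that whole edge. Hence no edge longer than $\Lambda+1$ has an anchor in its interior. Each of the fewer than $2n$ edges therefore carries at most $2+4(\Lambda+1)/\gamma$ anchors of $\mathcal N$. □

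**5.2. *Covering a Subtree.*** In this subsection and the next we assume that all blocks are accurate. Fix $S$ with $r(S)\le R$, and write $r(B)$ for $r_S(B)$.

DEFINITION 5. A *cone* is an $S$-branch or a single leaf of $S$. A leaf is its own root and has resistance 1. Let $B$ be a cone with root $x$. A *witness* for $B$ is a side $a$ in the pool which faces away from $x$ and whose anchor lies in $B$ within distance $\ell$ of $x$. The cone is *served* if some convex combination of the vectors $a/\varphi_a(x)$, over witnesses $a$, has squared norm at most $2r(B)$.

Leaves are served from the start, and a served cone remains served.

LEMMA 6. *Let $B,B'$ be cones which are served at the start of a round, with roots $x,x'$. Suppose that $h\le d(x,x')\le2\ell$ and that neither cone contains an interior point of $[x,x']$. Then the round adds a probe with anchor $p\in[x,x']$, where $0<d(x,p)<h$. One of its sides $a$ is supported in the branch at $p$ containing $x$, and*
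$$\|a\|^2/\varphi_a(p)^2\le2e^{69\eta}\,r(B)\,e^{2d(p,x)}. \tag{7}$$

PROOF. Choose $U,W\in\mathcal N$ whose anchors $u,w$ are within $\gamma$ of the anchors of a witness for $B$ and a witness for $B'$, respectively. The path $[u,w]$ contains $[x,x']$, except possibly for a length $\gamma$ at each end. Its length is at most $4\ell+2\gamma$, so $\Delta(U,W)\le\Lambda$.

Recall that $h=20\gamma$. Choose a multiple $s$ of $\gamma$ so that the point $q$ at distance $s$ from $w$ lies on $[x,x']$ with $10\gamma\le d(q,x)\le11\gamma$. Then $d(q,x')\ge9\gamma$, and step 3 considers the triple $(U,W,s)$.

Let $c$ be any witness for $B$, with anchor $v$. The distances from $v$ to $u$ and to $w$ are at most $4\ell+\gamma$, which gives (E1). We have $(v|u)_w\ge s+7\gamma$, which gives (E2). Since $c$ faces away from $w$ and $v\ne w$, Lemma 1 gives (E3). So $c$ is eligible, and Lemma 2 shows that
$$\tilde c=e^{\pm16\eta}\,e^{d(q,x)}\,c/\varphi_c(x).$$
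Since $B$ is served, Lemma 3 and the monotonicity of the norm show that $a=A(U,W,s)$ satisfies
$$\|a\|^2\le2e^{32\eta}r(B)e^{2d(q,x)}+5\eta\le2e^{37\eta}r(B)e^{2d(q,x)}.$$

The same argument applies to $B'$ and $b$, with the point $q'$ of Lemma 4 in place of $q$. Both estimated squared norms after normalization are at most $e^{37\eta}(2e^{37\eta}Re^{4\ell}+\eta)\le V$. So the probe is accepted, and Lemma 4 locates its anchor and the support of $a$.

Since $\varphi_a(q)\ge e^{-16\eta}$, inequality (7) holds with $q$ in place of $p$. Moving from $q$ to $p$ multiplies both of its sides by the same factor. □

The next lemma is the heart of the proof. The factor 2 in Definition 5 is paid only on the energy within sub-branches, and not on the energy between them. This leaves an additive margin which absorbs all the losses of a round.

LEMMA 7. *After $t$ rounds, every cone containing at most $2^t$ leaves of $S$ is served.*

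PROOF. Let $B$ be an $S$-branch with root $x$. If it contains only one leaf $i$ of $S$, then $r(B)=e^{2d(x,i)}\le R$. So $d(x,i)\le\ell$, and the leaf probe serves $B$. This settles $t=0$. Now let $t\ge1$, and let $\mu$ attain the minimum in (2).

*Choosing a cut.* For $s>0$, put two leaves $i,j$ of $B$ in the same *$s$-class* if $i=j$ or $(i|j)_x>s$. This is an equivalence relation by (1). It is defined on all leaves of $B$, including those outside $S$. An $s$-class is either a single leaf within distance $s$ of $x$, or the leaf set of a branch whose root is at distance $s$ from $x$.

Let $I,J$ be independent with law $\mu$, and let $\kappa(s)$ be the probability that they lie in the same $s$-class. By Markov's inequality,
$$\Pr\big((I|J)_x>s_0\big)\le Re^{-2s_0}=\frac1{400R^2}. \tag{8}$$
The left side bounds $\kappa(s_0)-\kappa(s_0+1)$. Since $1/h$ is an integer, there is $s\in[s_0+h,\ell]$ with
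$$\kappa(s-h)-\kappa(s)\le hRe^{-2s_0}. \tag{9}$$

Call the $(s-h)$-classes of positive mass *groups*. For a group $g$, let $m_g$ be its mass, and let $m_g^*$ be the mass of a heaviest $s$-class within it. That class determines a cone $B_g$ with root $x_g$. Say that $g$ is of *leaf type* or *branch type* according to the type of $B_g$. Put
$$r_g=e^{2d(x,x_g)}r(B_g),\qquad\text{so that}\quad1\le r_g\le Re^{2\ell}.$$
By (8),
$$\sum_{g\text{ of branch type}}m_g^2\le\frac1{400R^2}. \tag{10}$$

*The cost of keeping one cone per group.* For distinct groups $g,g'$, the value of $(i|j)_x$ is the same for all $i\in g$ and $j\in g'$, by (1). Denote it by $(g|g')$, and put
$$X=\sum_{g\ne g'}m_gm_{g'}e^{2(g|g')}.$$
Dropping terms from the energy of $\mu$ gives $r(B)\ge X+\sum_g(m_g^*)^2r_g$.

The squared masses of the $s$-classes within $g$ sum to at most $m_gm_g^*$. Hence
$$\sum_g\big(m_g^2-(m_g^*)^2\big)\le2\sum_gm_g(m_g-m_g^*)\le2\big(\kappa(s-h)-\kappa(s)\big).$$
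Together with (9), this yields
$$X+\sum_gm_g^2r_g\le r(B)+2e^2R^2h\le r(B)+\tfrac1{20}. \tag{11}$$

*Finding witnesses.* At most one $B_g$ contains more than $2^{t-1}$ leaves of $S$. Discard its group, if there is one. By (10), a group of branch type has mass at most $1/(20R)$. So the retained groups have total mass $M\ge1-1/(20R)$. By induction, their cones are served after $t-1$ rounds.

For each retained group $g$ we find a witness $a$ for $B$ which is supported in $g$, and we put $b_g=a/\varphi_a(x)$. For leaf type we use the leaf probe, and then $\|b_g\|^2=r_g$.

If $g$ is of branch type, the mass bound shows that there is another retained group $g'$. Since $(x_g|x_{g'})_x\le s-h$, the path from $x_g$ to $x_{g'}$ runs toward $x$ for at least a length $h$. The same holds from the other end if $g'$ is of branch type. The path has length at most $2\ell$. So Lemma 6 applies to $B_g$ and $B_{g'}$ in round $t$.

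The anchor that it provides lies on $[x,x_g]$, at distance more than $s-h$ from $x$. The side that it provides therefore faces away from $x$ and is supported in $g$. By (7),
$$\|b_g\|^2\le\theta r_g,\qquad\text{where}\quad\theta=2e^{69\eta}\le2+\frac1{10R}.$$

*Combining them.* For distinct retained groups, $\langle b_g,b_{g'}\rangle=e^{2(g|g')}$ exactly. Put $X'=X+\sum_{\text{leaf type}}m_g^2r_g$. By (10), $X'\ge1-\sum_{\text{branch type}}m_g^2\ge0.99$. Using (11), $\theta\ge2$ and $r(B)\le R$, we obtain
$$\Big\|\sum_{g\text{ retained}}m_gb_g\Big\|^2\le X'+\theta\sum_{\text{branch type}}m_g^2r_g\le\theta\big(r(B)+\tfrac1{20}\big)-X'\le2r(B)-0.7.$$
On the other hand, $2r(B)M^2\ge2r(B)-0.2$. So the convex combination with weights $m_g/M$ serves $B$. □

LEMMA 8. *After the last round, every point of $T_S$ is within distance $h$ of an anchor.*

PROOF. Let $y\in[i,j]$ with $i,j\in S$. We may assume that $y$ is farther than $h$ from both leaves. Take the two points of $[i,j]$ at distance $h/2$ from $y$. At the one nearer to $i$ take the branch containing $i$, and at the other take the branch containing $j$. By Lemma 7, both are served before the last round. Lemma 6 gives an anchor between their roots. □

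**5.3. *Finding Long Quartets.***

LEMMA 9. *The output displays every quartet $ij|i'j'$ of $T_S$ whose inner length is at least $\varepsilon$.*

PROOF. By Lemma 1, distinct probes whose anchors are within $3h$ are adjacent in $G$, and adjacent probes have anchors within $4h$. By Lemma 8, any two leaves of $S$ are joined by a walk in $G$ whose anchors stay within $h$ of the path between them. Any probe anchored within $h$ of that path can be included in the walk. Let $o$ be the anchor of the base probe of this component.

Let $[y,z]$ be the inner path of the quartet, with $y\in[i,j]$. Its length is at least $300h$. By symmetry, assume that the point of $[y,z]$ nearest to $o$ lies in the half ending at $z$. Let $x$ be one quarter of the way from $y$ to $z$, and let $B$ be the branch at $x$ containing $y$. Then $B$ contains $[i,j]$, and it contains none of $o,i',j'$.

Take a probe anchored within $h$ of $x$, and let $\lambda$ be its level. Every walk in $G$ which enters or leaves $B$ visits a probe anchored within $2h$ of $x$. The level of such a probe is between $\lambda-1$ and $\lambda+1$. Hence the probes of level at least $\lambda+2$ do not connect $i$ to $i'$ or $j'$.

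The walk from $i$ to $j$ described above is anchored in $B$, at distance at least $74h$ from $x$. A shortest walk from the base to any of its probes must enter $B$. So each of these probes has level at least $\lambda-1+72h/(4h)\ge\lambda+2$. Therefore some cluster contains $i$ and $j$, and neither $i'$ nor $j'$. □

**5.4. *The Number of Sites.***

LEMMA 10. *Every nonnegative vector $a$ satisfies $\mathbb E\,Y_a^4\le3F\|a\|^4$.*

PROOF. Any four leaves, distinct or not, can be labeled $i,j,i',j'$ so that, for some points $y$ and $z$, the paths $[i,y]$, $[j,y]$, $[y,z]$, $[z,i']$ and $[z,j']$ meet only at endpoints. Conditioning on the states at $y$ and $z$ gives
$$\mathbb E\,\sigma_i\sigma_j\sigma_{i'}\sigma_{j'}=e^{-d(i,j)-d(i',j')}\,\mathbb E\,\sigma_y^2\sigma_z^2\le Fe^{-d(i,j)-d(i',j')}.$$
Bound this by the sum over the three pairings, and expand $Y_a^4$. □

PROOF OF THEOREM 1. Divide each block into $K$ batches of $\lceil48FV^2/\omega^2\rceil$ sites. Let $[a,b]$ be the median of the batch averages of $Y_aY_b$. This uses only the pairwise correlation matrices of the batches.

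Condition on the earlier blocks and suppose that they were accurate. The pool is then fixed and valid. By Lemma 10 and (V3), $Y_aY_b$ has variance at most $12FV^2$. By Chebyshev's inequality, a batch average errs by more than $\omega$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}$.

A round adds at most $N_0^2(\Lambda/\gamma+1)$ probes, which is polynomial in $nR/\varepsilon$. So $K=O(\ln(nR/(\varepsilon\beta)))$ makes all $\lceil\log_2n\rceil+2$ blocks accurate with probability at least $1-\beta$. This event does not refer to $S$, so on it Lemma 9 holds for all sets $S$ with $r(S)\le R$ simultaneously.

Finally, $V=O(R^7)$, $e^{2\Lambda}=O(R^{12})$ and $1/\eta=O(R^2/\varepsilon)$. Hence $V/\omega=O(R^{21}/\varepsilon)$, which gives (3). The pool size and $m$ are polynomial in $n$ and $k$, and so is the number of operations. □

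## 6. The Lower Bound

In this section the model is that of Cavender and Farris. For an $S$-branch $B$ with root $x$, let $M_B$ be the conditional mean of $\sigma_x$ given the states of $S\cap B$. Bounds of the following kind are known (see [EKPS] and [PP]). We include a derivation which allows arbitrary edge lengths.

LEMMA 11. $\mathbb E\,M_B^2\le2/r_S(B)$.

PROOF. Moving the root a distance $z$ along an edge, away from the leaves, multiplies the second moment by $e^{-2z}$. Suppose next that two branches with conditional means $M_1,M_2$ meet at a vertex. Their joint law has density $1+M_1M_2$ with respect to the product of its marginals, and the combined conditional mean is $M=(M_1+M_2)/(1+M_1M_2)$. Using $1/(1+z)\ge1-z$ and the symmetry of signs,
$$1-\mathbb EM^2=\mathbb E_{\rm prod}\frac{(1-M_1^2)(1-M_2^2)}{1+M_1M_2}\ge(1-\mathbb EM_1^2)(1-\mathbb EM_2^2).$$
By induction, $\mathbb EM_B^2$ is at most the probability that $x$ is connected to $S\cap B$ when each edge of length $z$ is kept independently with probability $e^{-2z}$.

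Lyons [L] proved that, for independent percolation on a rooted tree, the root is connected to some leaf with probability at most $2/\min_\mu\sum_{i,j}\mu_i\mu_j/p_{ij}$. Here $p_{ij}$ is the probability that the common part of the paths to $i$ and $j$ is kept. In our case $p_{ij}=e^{-2(i|j)_x}$. □

PROOF OF THEOREM 2. The maximum defining $r(S)$ is attained by a branch rooted at a vertex of $T_S$. Let $e_0$ be its first edge, and let $e\ne e_0$ be an internal edge with split $A|A'$. We can name the sides $X,X'$ of the split of $e_0$ and the sides of the split of $e$ so that $X\subsetneq A$.

Form $T'$ by joining $T_X$ and $T_{X'}$ with a new edge of length $\frac12\ln R$. In $T_{X'}$, attach it to the midpoint of the pendant edge of a leaf $j\in A'$. In $T_X$, attach it to the midpoint of any edge, or to the only leaf if $|X|=1$.

For $i\in X$, $i'\in A-X$ and $j'\in A'-\{j\}$, the tree $T'$ displays $ij|i'j'$. This proves item 1. Every edge of $T_S$ has length at most $\frac12\ln R$, so all edges of $T'$ have length at least $f/2$.

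We next show that $r(X')\le4R^2$. Take an $X'$-branch with root $x$, and let $\mu$ be optimal for it as an $S$-branch. If $\mu(X)=0$, there is nothing to prove. Otherwise let $y$ be the vertex at which $e_0$ meets $T_{X'}$. Then $\mu(X)e^{d(x,y)}\le\sqrt R$. Transfer the mass $\mu(X)$ to an optimal vector for the branch at $y$ which contains neither $x$ nor $X$. By the triangle inequality for the norm, the square root of the new energy is at most $\sqrt R+\sqrt R\sqrt R\le2R$.

Likewise $r(X)\le4R^2$ if $|X|\ge2$. The new edge multiplies resistances by at most $R$. This proves item 2.

The site laws on $T_S$ and $T'$ have the same marginals on $X$ and on $X'$. Let $Q$ be the product of these marginals. Each of the two laws has density $1+MM'$ with respect to $Q$. Here $M$ and $M'$ are the conditional means, given $X$ and given $X'$, of the state at any one point of the joining edge. So the $\chi^2$ divergence from $Q$ is $\mathbb EM^2\,\mathbb EM'^2$.

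For $T_S$ this is at most $2/R$, by Lemma 11. For $T'$ it is at most $1/R$, by the length of the new edge. For $k$ sites, each law is therefore within total variation distance $\frac12(e^{2k/R}-1)^{1/2}$ of $Q^k$. If $k\le R/20$, the sum of the two distances is at most $(e^{0.1}-1)^{1/2}<1/3$. □

## 7. Yule Trees

**7.1. *Finding Almost All Quartets.*** A Yule tree has edges whose length is of order $t$, so $r(L)$ is at least a power of $n$. We show that deleting a vanishing fraction of the taxa removes this obstruction.

LEMMA 12. *Suppose that all rates are at most $\frac12$. With probability tending to 1, there is a set $S$ of $(1-o(1))n$ leaves with $r(S)=O(t^{30})$.*

PROOF. Consider a lineage born at time $t-u$. Its number $N$ of descendant leaves is geometric with mean $e^u$. Hence $\mathbb EN^2\le2e^{2u}$ and $\Pr(N<e^u/K)\le1/K$ for every $K>0$.

For descendants $i$ and $j$, let $\tau_{ij}$ be the time from the birth of the lineage until their ancestors separate, with $\tau_{ii}=u$. Put $\Xi=\sum_{i,j}e^{\tau_{ij}}$. The uniform vector on the descendants has energy at most $\Xi/N^2$, and
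$$\mathbb E\,\Xi=e^ue^u+\int_0^ue^s\cdot2e^{2(u-s)}\cdot e^s\,ds=(1+2u)e^{2u}.$$

Let $K=t^4$, and call the lineage *bad* if $\Xi/N^2>(1+2t)K^3$. By Markov's inequality, this has probability at most $2/K$. By the Cauchy–Schwarz inequality, $\mathbb E[N;\text{bad}]\le2e^u/t^2$. Apart from the first, lineages are born at expected rate $2e^s$ at time $s$. So the expected number of leaves descended from a bad lineage is $O(e^t/t)$. Delete these leaves. Their number is $o(n)$ with probability tending to 1.

If $\nu_i$ is the number of splits above leaf $i$, then $\mathbb E\sum_ie^{\nu_i}=e^{(2e-1)t}$. So, with probability tending to 1, there are at most $H=\lceil5t\rceil$ generations of lineages. Process the generations from last to first. Whenever a lineage retains less than a fraction $1/H$ of its descendants, delete the rest of them.

Each generation multiplies the number of deleted leaves by at most $(1-1/H)^{-1}$. The total factor is at most 4, so the set $S$ of survivors has size $(1-o(1))n$.

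A lineage with a surviving descendant is not bad, and it retains at least a fraction $1/H$ of its descendants. The uniform vector on its survivors therefore has energy at most
$$R_0=H^2(1+2t)K^3=O(t^{15}).$$
This bounds the resistance of every $S$-branch directed forward in time.

Now consider an $S$-branch directed backward from $x$. Let $y$ be the latest split above $x$ whose other daughter lineage has a survivor. All survivors of the daughter leading to $x$ lie at or below $x$, so $e^{2d(x,y)}\le R_0$. Using the survivors of the other daughter gives resistance at most $R_0^2$. □

Call four leaves *separated at time $s$* if they descend from four different lineages alive at that time. Let $n_s$ be the number of these lineages. Given $n_s$ and $n$, their numbers of descendants form a uniform composition of $n$. Two distinct random leaves therefore share such a lineage with probability
$$\frac{2(n-n_s)}{(n_s+1)(n-1)}\le\frac2{n_s+1}.$$
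So the expected fraction of quartets not separated at time $s$ is at most $\delta_s=12\,\mathbb E(n_s+1)^{-1}$. This bound does not depend on $t$, and $\delta_s\to0$ as $s\to\infty$.

PROOF OF THEOREM 3, PART 1. Apply Theorem 1 with $R=R_0^2$ and $\varepsilon=\beta=1/t$. With probability tending to 1 we have $\ln n\le2t$, so $t^{O(1)}$ sites suffice. Lemma 12 gives the first assertion.

The inner path of a quartet separated at time $s$ contains a whole lineage which ended before time $s$. For fixed $s$, all such lineages have length at least $1/t$ with probability tending to 1, because their rates are at least $\alpha_0$. Thus the expected fraction of incorrectly resolved quartets is at most $\delta_s+o(1)$. Since $s$ is arbitrary, it tends to 0. □

**7.2. *Beyond the Threshold.***

PROOF OF THEOREM 3, PART 2. Fix $s$ and cut the tree at time $s$. Consider a subtree below the cut with $N$ leaves. The diagonal terms of (2) show that its resistance is at least $e^{2\alpha(t-s)}/N$. The mutual information between its root state and its leaf states is at most $\mathbb EM_B^2$, since relative entropy is at most $\chi^2$ divergence. By Lemma 11, it is at most $2Ne^{-2\alpha(t-s)}$.

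Given the tree, let $Q$ be the site law in which these subtrees receive independent root states. By convexity, the relative entropy of the true site law with respect to $Q$ is at most the sum of these mutual informations. For $k$ sites, its expectation over the tree is at most
$$2k\,e^{t}e^{-2\alpha(t-s)}=o(1).$$
By Pinsker's inequality, generating the data from $Q$ changes the expected fraction of correct quartets by $o(1)$.

Under $Q$, the data depend only on the labeled forest below the cut. Given this forest and the tree above the cut, the assignment of subtrees to lineages is uniform. So for four leaves separated at time $s$, the three resolutions are equally likely given the forest and the data. The expected fraction of correct quartets is therefore at most $\frac13+\delta_s+o(1)$. Since $s$ is arbitrary, the result follows. □
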